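# Mean-Field Reinforcement Learning Beyond Worst-Case Error Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yardim and He showed that Mean-Field Control (MFC) and Mean-Field Games (MFG) can be learned from a number of trajectories that is linear in the Mean-Field Model-Based Eluder Dimension (MF-MBED) $d$, but exponential in the horizon $H$. We improve both halves of their theorem and keep their complexity measure. Let $L_T,L_r$ be the Lipschitz constants and $\mathcal M$ the model class. For MFC, $\tilde O(\Lambda^2H(1+HL_T^2)d\log|\mathcal M|/\varepsilon^2)$ trajectories suffice, where $\Lambda$ is the sensitivity of a single optimal policy in the true model. All other policies and models may be unstable. For MFG, $\tilde O((H(1+HL_T^2)d+H^2L_r^2)\log|\mathcal M|/\varepsilon^2)$ trajectories suffice with no stability condition. The MFG algorithm never asks an agent to deviate, and its cumulative exploitability is sublinear. Both sample bounds are optimal up to logarithms when $L_T\ge H^{-1/2}$.

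## 1 INTRODUCTION

Mean-field reinforcement learning describes a large population of interchangeable agents through one agent whose rewards and transitions depend on the population's state density. In MFC a planner maximizes the population's return. In MFG one seeks a Nash equilibrium (NE).

Huang, Yardim and He (2024), henceforth HYH, analyzed both problems under realizability and Lipschitz continuity. Their main result, Theorem 5.1, reaches accuracy $\varepsilon$ with

$$\tilde O\Big(H^3(1+L_rH)^2(1+L_TH)^2\,G^2\,\frac{d}{\varepsilon^2}\Big),\qquad G:=\frac{(1+L_T)^H-1}{L_T},\tag{1}$$

trajectories, where $\log|\mathcal M|$ is suppressed. The factor $G$ bounds how much a one-step model error can grow as the density evolves. Two gaps remain.

- **Control pays for the least stable policy.** HYH avoid $G$ by assuming that every policy in every candidate model contracts densities. One unstable policy voids this guarantee, even if no planner would use it.
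- **For games, $G$ has been avoided only by changing the complexity measure.** Huang, He and Krause (2024), henceforth HHK, use a partial eluder dimension (P-MBED). We show that it can be as large as $|\mathcal M|-1$ when $d\le4$.

We therefore ask:

> *How much error amplification must a learner pay for when MF-MBED is small?*

Our contributions are the following.

- **An oracle inequality for MFC (Theorem 5.1).** Our algorithm competes with every policy, at a price set by that policy's own sensitivity. This improves (1) even in the worst case. It is polynomial as soon as one optimal policy is stable.
- **A polynomial bound for MFG in terms of MF-MBED (Theorem 5.3).** The factor $G$ leaves both the bound and the scale at which $d$ is measured. HYH conjectured that exponential dependence reflects a real difficulty under their assumptions. For games it does not.
- **Matching lower bounds (Theorem 5.4).** For $L_T\ge H^{-1/2}$, the term $H^2L_T^2d$ is necessary in both problems, and so is the factor $\Lambda^2$ in MFC.

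## 2 RELATED WORK

**Statistical efficiency of MFC.** Pásztor et al. (2021) treat additive-noise dynamics, also with an exponential factor. HHK prove that tabular MFC can be exponentially hard. Yardim et al. (2024) show that Lipschitz mean-field dynamics can amplify finite-population noise exponentially.

**Statistical efficiency of MFG.** The best general bound we know is that of HHK:
$$\tilde O\big(H^7(1+L_rH)^2\,d_{\rm P}\,\varepsilon^{-2}\log^3(|\mathcal M|/\delta)\big).$$
Here $d_{\rm P}$ is P-MBED at a scale proportional to $(1+L_T)^{-H}$. Remark 5.5 improves this bound too. Both HYH and HHK observe an agent who deviates from the population. Hu and Zhang (2024) bound regret in monotone games. Zhang et al. (2024) learn from a single online agent under contraction and ergodicity. Makkar et al. (2026) study offline data.

**Techniques we build on.** From HYH we take the likelihood evaluated along each model's own flow, and the final selection step for MFC. Optimistic maximum likelihood also appears in Liu et al. (2022). Our robust value is in the spirit of robust MDPs (Iyengar, 2005) and of single-policy guarantees in offline RL (Uehara and Sun, 2022).

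For MFG, the closest idea is the bridge policy of HHK, a fixed point built from central models. Tempered posteriors are analyzed by Chen et al. (2022), and Hellinger penalties come from Foster et al. (2021). Lemma 6.3 is a variant of the counting argument of Russo and Van Roy (2013) and of the disagreement bound of Foster et al. (2020).

## 3 BACKGROUND

### 3.1 Setting and Notation

The state space $\mathcal S$ and action space $\mathcal A$ are finite, of any size. Write $x=(s,a)$. A model $M$ consists of kernels $P_{M,h}(\cdot|x,\mu)$ for $h\in[H]$ and $\mu\in\Delta(\mathcal S)$. The initial density $\mu_1$ and the rewards $r_h(x,\mu)\in[0,1/H]$ are known.

Policies are Markov and may be stochastic. The *flow* of $\pi$ in $M$ starts at $\mu_1$ and follows
$$\mu^\pi_{M,h+1}=\Gamma^\pi_{M,h}(\mu^\pi_{M,h}),\qquad \Gamma^\pi_{M,h}(\mu):=\sum_{s,a}\mu(s)\pi_h(a|s)P_{M,h}(\cdot|s,a,\mu).$$

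Let $J_M(\tilde\pi;\pi)$ be the expected return of an agent playing $\tilde\pi$ when the densities are held at this flow. Put $J_M(\pi):=J_M(\pi;\pi)$. When $\tilde\pi=\pi$, the trajectory $(s_1,a_1,\dots,s_{H+1})$ has law $\mathbb P^\pi_M$ and expectation $\mathbb E^\pi_M$. Under this law $s_h\sim\mu^\pi_{M,h}$.

With $M^*$ the true model, the two objectives are
$$\mathcal E_{\rm Opt}(\pi):=\max_{\tilde\pi}J_{M^*}(\tilde\pi)-J_{M^*}(\pi),\qquad \mathcal E_{\rm NE}(\pi):=\max_{\tilde\pi}J_{M^*}(\tilde\pi;\pi)-J_{M^*}(\pi).$$

We write $\mathrm{TV}$ for total variation and $\mathbb H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Fix $D\in\{\mathrm{TV},\mathbb H\}$; the choice may depend on $h$. In both cases $D\le\sqrt2\,\mathbb H$ and $\mathrm{TV}\le\sqrt2D$.

### 3.2 Assumptions

**Assumption 1 (Realizability).** The learner knows a finite class $\mathcal M$ containing $M^*$.

**Assumption 2 (Lipschitz continuity).** For all $M\in\mathcal M$ and all $h,x,\mu,\mu'$, the distance between $P_{M,h}(\cdot|x,\mu)$ and $P_{M,h}(\cdot|x,\mu')$ is at most $L_T\mathrm{TV}(\mu,\mu')$, both in $\mathrm{TV}$ and in $D$. Also $|r_h(x,\mu)-r_h(x,\mu')|\le L_r\mathrm{TV}(\mu,\mu')$.

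For $D=\mathrm{TV}$ these are exactly the assumptions of HYH. Pairing the Hellinger dimension with Hellinger continuity follows their Appendix B.1.

**Definition 3.1 (Sampling).** As in HYH, a query $(\tilde\pi,\pi)$ returns the states, actions and rewards of one agent playing $\tilde\pi$ against the flow of $\pi$ in $M^*$. It is *on-policy* if $\tilde\pi=\pi$. An *episode of size $n$* consists of $n$ independent on-policy queries with the same policy.

Our algorithms make only on-policy queries. Our lower bounds allow all queries. Throughout, $\delta\in(0,1/4]$ and $\beta:=\log(|\mathcal M|/\delta)$.

## 4 ELUDER DIMENSION AND POLICY SENSITIVITY

**Definition 4.1 (MF-MBED; HYH).** Fix $\alpha\ge1$ and $\varepsilon_0\in(0,1]$. Let $\mathcal F$ be a family of $[0,1]$-valued functions. A sequence $y_1,\dots,y_k$ is *independent at level $t$* if each $i$ has some $f\in\mathcal F$ with
$$\sum_{j<i}f(y_j)^2\le t^2\quad\text{and}\quad f(y_i)>\alpha t.$$
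The dimension of $\mathcal F$ is the greatest length of such a sequence over all $t\ge\varepsilon_0$. The MF-MBED is the largest dimension, over $h$, of the family
$$f_h^{M,N}(x,\mu):=D\big(P_{M,h}(\cdot|x,\mu),P_{N,h}(\cdot|x,\mu)\big),\qquad M,N\in\mathcal M.$$

Let $d\ge1$ be an upper bound on MF-MBED, and set
$$\ell:=\lceil\log_2(2/\varepsilon_0)\rceil,\qquad\kappa:=1+HL_T^2,\qquad \mathfrak D:=\alpha^2\ell H\kappa d,\qquad\mathfrak C:=\mathfrak D+H^2L_r^2.$$
In comparisons with (1), $\alpha$ is a constant and $\tilde O$ also hides logarithms of the sample size.

**Definition 4.2 (Robust value and sensitivity).** The one-step error of $M$ along the flow of $N$ is
$$e^\pi(M,N):=\sum_{h=1}^H\mathbb E^\pi_N\,\mathrm{TV}\big(P_{M,h}(\cdot|x_h,\mu^\pi_{N,h}),P_{N,h}(\cdot|x_h,\mu^\pi_{N,h})\big).$$
For $\eta>0$, the *robust value* is
$$J^\eta_M(\pi):=\min\{J_N(\pi):N\in\mathcal M,\ e^\pi(M,N)<\eta\}.$$
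The *sensitivity* $\Lambda(\pi)$ is the least $\Lambda\ge1$ such that $J_{M^*}(\pi)-J_N(\pi)\le\Lambda\, e^\pi(M^*,N)$ for all $N\in\mathcal M$.

In particular, $J^\eta_{M^*}(\pi)\ge J_{M^*}(\pi)-\Lambda(\pi)\eta$.

**Proposition 4.3.** If the maps $\Gamma^\pi_{M^*,h}$ are $L$-Lipschitz in $\mathrm{TV}$, with $L\ge1$, then
$$\Lambda(\pi)\le(H^{-1}+L_r)\sum_{j=0}^{H-1}L^j.$$
The value $L=1+L_T$ is always valid.

*Proof.* Let $u_h=\mathrm{TV}(\mu^\pi_{N,h},\mu^\pi_{M^*,h})$, and let $e_h$ be the $h$-th term of $e^\pi(M^*,N)$. Comparing both flows at step $h+1$ with $\Gamma^\pi_{M^*,h}(\mu^\pi_{N,h})$ gives $u_{h+1}\le Lu_h+e_h$, with $u_1=0$. Also $|J_N(\pi)-J_{M^*}(\pi)|\le(H^{-1}+L_r)\sum_hu_h$. This proves the first claim.

A fixed Markov kernel does not increase $\mathrm{TV}$, and changing its density argument adds at most $L_T\mathrm{TV}(\mu,\mu')$. This proves the second. ∎

For example, consider a two-state epidemic with recovery probability $\rho$ and a policy-dependent contact rate $\lambda\le1$. The infected fraction evolves as $p\mapsto(1-\rho)p+\lambda p(1-p)$. Every policy with $\lambda\le\rho$ has $\Lambda(\pi)\le1+HL_r$, although policies with $\lambda>\rho$ amplify small errors exponentially.

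## 5 LEARNING IN MEAN-FIELD RL: A ROBUST OPTIMISM APPROACH

### 5.1 Main Algorithms

Let $\mathsf L_k(M)$ be the likelihood of all trajectories collected before round $k$. A trajectory from round $j$ is scored by $\mathbb P^{\pi^j}_M$. Put $m_0:=\lceil\log_2(1/\delta)\rceil$.

**Algorithm 1 (MFC).** The inputs are $\eta$ and $K$.

1. In round $k\in[K]$, form $\widehat{\mathcal M}^k=\{M:\mathsf L_k(M)\ge e^{-\beta}\max_N\mathsf L_k(N)\}$.
2. Choose $(M^k,\pi^k)$ maximizing $J^\eta_M(\pi)$ over $M\in\widehat{\mathcal M}^k$ and all $\pi$. Collect one on-policy trajectory of $\pi^k$.
3. After round $K$, draw $m_0$ independent uniform indices from $[K]$. Run each selected policy $\lceil2\eta^{-2}\log(2m_0/\delta)\rceil$ times and return the one with the best average return.

The maximum in step 2 exists because the strict inequality in Definition 4.2 makes $J^\eta_M$ upper semicontinuous.

For games we need a stepwise measure of distinguishability. Given $\pi,M,N$, let $A_h$ be the squared Hellinger distance between the laws of $(s_1,a_1,\dots,s_h)$ under $\mathbb P^\pi_M$ and $\mathbb P^\pi_N$. Define
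$$I^\pi(M,N):=A_{H+1},\qquad I_h^\pi(M,N):=A_{h+1}-A_h,\qquad c_h^\pi:=I^\pi_h+I^\pi/H.$$
Then $I_h^\pi\ge0$ and $\sum_hc_h^\pi=2I^\pi$.

Fix $\gamma>0$, a distribution $q$ on $\mathcal M$ and a policy $\pi$. Starting from $V_{H+1}=0$, define
$$\begin{aligned}
B_h^N(x)&:=r_h(x,\mu^\pi_{N,h})+\textstyle\sum_{s'}P_{N,h}(s'|x,\mu^\pi_{N,h})V_{h+1}(s'),\\
\mathrm{pen}_h(M,N)&:=\gamma c_h^\pi(M,N)+(\gamma I^\pi(M,N)-1)_+,\\
U_h^M(x)&:=\textstyle\max_{N\in\mathcal M}\{B_h^N(x)-\mathrm{pen}_h(M,N)\},\\
Q_h(x)&:=\text{the lower median of }U^M_h(x)\text{ under }M\sim q,\\
V_h(s)&:=\textstyle\max_aQ_h(s,a).
\end{aligned}\tag{2}$$
Call $\pi$ a *median equilibrium* for $q$ if every $\pi_h(\cdot|s)$ is supported on $\arg\max_aQ_h(s,a)$.

Such a policy exists. Flows and penalties are continuous in $\pi$, and maxima and lower medians are 1-Lipschitz in the sup norm. So $Q$ is continuous in $\pi$. The correspondence taking $\pi$ to its greedy policies has nonempty convex values and a closed graph, and Kakutani's theorem applies.

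**Algorithm 2 (MFG).** The inputs are $\gamma$ and $n$. In round $k$, set $q_k(M)\propto\sqrt{\mathsf L_k(M)}$. Deploy a median equilibrium $\pi^k$ for $q_k$ for one episode of size $n$.

### 5.2 Main Results on Statistical Efficiency

The upper bounds hold under Assumptions 1 and 2.

**Theorem 5.1 (MFC).** Let $\eta\in(0,1]$, $\varepsilon_0=\eta/(8\alpha H)$ and $K=\lceil2^{17}\mathfrak D\beta/\eta^2\rceil$. Algorithm 1 uses $O((\mathfrak D\beta+\log^2(1/\delta))/\eta^2)$ trajectories. With probability at least $1-4\delta$, its output satisfies
$$J_{M^*}(\hat\pi)\ \ge\ \max_\pi J^\eta_{M^*}(\pi)-\eta\ \ge\ \sup_\pi\{J_{M^*}(\pi)-2\Lambda(\pi)\eta\}.$$

For a given budget, the algorithm needs no knowledge of any sensitivity. Taking $\eta=\varepsilon/(2\Lambda)$ and applying Proposition 4.3 gives the following.

**Corollary 5.2.** If some optimal policy $\pi^*$ has $\Lambda(\pi^*)\le\Lambda$, then $\tilde O(\Lambda^2H\kappa d\beta/\varepsilon^2)$ trajectories give $\mathcal E_{\rm Opt}(\hat\pi)\le\varepsilon$. In particular:

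- With no further assumption, $\tilde O(H^{-1}\kappa(1+L_rH)^2G^2d\beta/\varepsilon^2)$ trajectories suffice.
- If the maps $\Gamma^{\pi^*}_{M^*,h}$ are non-expansive, $\tilde O(H\kappa(1+L_rH)^2d\beta/\varepsilon^2)$ trajectories suffice.

Since $\kappa\le(1+L_TH)^2$, the first bound saves at least $H^4$ over (1). It saves at least $H^2$ over the smaller MFC bound displayed in the appendix of HYH. The second improves their Theorem 5.2, which requires strict contraction for all policies and all models.

**Theorem 5.3 (MFG).** Let $\bar\varepsilon:=2^{15}\mathfrak C/\gamma+32\alpha H\varepsilon_0$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\sum_{k=1}^\infty\big(\mathcal E_{\rm NE}(\pi^k)-\bar\varepsilon\big)_+\le8\beta\max\{1,48\gamma/n\}.\tag{3}$$

(a) With $\varepsilon_0=1/(\alpha HK)$ and $\gamma=\sqrt{\mathfrak CnK/\beta}$, this gives
$$\sum_{k\le K}\mathcal E_{\rm NE}(\pi^k)=O\big(\sqrt{\mathfrak CK\beta/n}+\beta\big).$$

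(b) Let $\varepsilon\in(0,1]$ and $\varepsilon_0=\varepsilon/(128\alpha H)$. With the parameters and selection step of Appendix C, the algorithm returns $\hat\pi$ with $\mathcal E_{\rm NE}(\hat\pi)\le\varepsilon$ with probability at least $1-3\delta$. It deploys $O(\beta)$ policies and uses $O(\mathfrak C\beta\log(1/\delta)/\varepsilon^2)$ on-policy trajectories.

**Theorem 5.4 (Lower bounds).** There is a universal $c>0$ with the following property. Let $D=\mathrm{TV}$, let $H,d\ge4$ be integers, and let
$$\alpha\ge1,\quad L_T\ge H^{-1/2},\quad L_r\ge0,\quad 0<\varepsilon\le10^{-3},\quad 1\le\Lambda\le(1+L_T)^{\lfloor(H-1)/3\rfloor}.$$
Put $R=\alpha^2\Lambda^2H^2L_T^2d$ for MFC and $R=\alpha^2H^2L_T^2d+H^2L_r^2$ for MFG. For each integer $m\ge8\log(R/\varepsilon^2)$ there is a class of $2^m-1$ models such that:

- Assumption 2 holds, and MF-MBED is at most $d$ at every scale.
- For MFC, every policy has $\Lambda(\pi)\le\Lambda$, whichever model is true.
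- Any algorithm making at most $cRm/\varepsilon^2$ queries has error above $\varepsilon$ with probability above $1/2$ on some model.

In this range $\kappa\le2HL_T^2$. So at constant confidence, Corollary 5.2 and Theorem 5.3(b) are optimal up to the factor $\ell$. In particular, observing a deviating agent cannot improve the minimax rate by more than this factor. The theorem also shows that the factor $\alpha^2$, which (1) does not display, is needed.

**Remark 5.5 (P-MBED).** Let $d_{\rm P}\ge1$ bound, for all $\pi$ and $h$, the dimension in the sense of Definition 4.1 of the family
$$g^{M,N}(x):=D\big(P_{M,h}(\cdot|x,\mu^\pi_{M,h}),P_{N,h}(\cdot|x,\mu^\pi_{N,h})\big).\tag{4}$$
This is the family used by HHK. Theorem 5.3 also holds with $\mathfrak D$ replaced by $\alpha^2\ell Hd_{\rm P}$ (Appendix C). The MF-MBED result does not follow from this version, because Appendix D gives a class with $d=4$ and $d_{\rm P}\ge|\mathcal M|-1$.

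## 6 PROOF SKETCH

This section states the lemmas. The appendices contain the complete proofs.

**Step 1: Control whole-trajectory errors.**

**Lemma 6.1.** (i) In Algorithm 1, with probability at least $1-2\delta$, the following holds for all $k$: $M^*\in\widehat{\mathcal M}^k$, and $\sum_{i<k}I^{\pi^i}(M^*,M)\le2\beta$ for all $M\in\widehat{\mathcal M}^k$.

(ii) In Algorithm 2, let $\rho_k(N)$ be the least $\rho$ with $q_k\{M:I^{\pi^k}(M,N)\le\rho\}\ge3/4$. With probability at least $1-\delta$,
$$\sum_{k\ge1}\min\{1,n\rho_k(M^*)\}\le8\beta.$$

**Step 2: Pass to a shared density and apply MF-MBED.** The flow is a marginal of the on-policy trajectory law. Models that are hard to distinguish therefore already have close flows, and no recursion over $h$ is needed.

**Lemma 6.2.** For all $\pi,M,N,h$ and $t>0$, with the arguments $(M,N)$ omitted,
$$\mathrm{TV}(\mu^\pi_{M,h},\mu^\pi_{N,h})\le\sqrt{2I^\pi},\qquad \mathbb E^\pi_M\min\Big\{\frac{f_h^{M,N}(x_h,\mu^\pi_{M,h})^2}{t^2},1\Big\}\le8I^\pi+\frac{8\kappa c^\pi_h}{t^2}.$$

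**Lemma 6.3.** Let $\mathcal F$ have dimension at most $d$. Let $p_1,\dots,p_K$ be finitely supported distributions and let $b\ge1$. For each $k$, let $\mathcal G_k$ be a nonempty finite set of pairs $(f,z)\in\mathcal F\times[0,\infty)$ satisfying
$$\sum_{i<k}\mathbb E_{p_i}\min\{f^2/t^2,1\}\le b(1+z/t^2)\quad\text{for all }t>0.$$
Then
$$\sum_{k\le K}\mathbb E_{y\sim p_k}\max_{(f,z)\in\mathcal G_k}(f(y)-z)\le K\alpha\varepsilon_0+24\alpha^2\ell db.$$

In particular, let $u>0$, and suppose that every pair in $\mathcal G$ satisfies $\mathbb E_p\min\{f^2/t^2,1\}\le u(1+z/t^2)$ for all $t>0$. Then $\mathbb E_p\max_{\mathcal G}(f-z)\le\alpha\varepsilon_0+24\alpha^2\ell du$.

**Step 3: Relate these errors to the objectives.** For MFC, a small one-step error places $M^*$ inside the minimum that defines the robust value of the chosen pair. The stability of the deployed policy is never needed.

**Lemma 6.4.** On the event of Lemma 6.1(i), if $K\ge256\mathfrak D\beta$, then
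$$\frac1K\sum_{k\le K}e^{\pi^k}(M^k,M^*)\le80\sqrt{\mathfrak D\beta/K}+2\alpha H\varepsilon_0.$$

For MFG, a median equilibrium can be exploitable only if its own trajectories separate $M^*$ from a constant fraction of the posterior.

**Lemma 6.5.** In Algorithm 2, $\mathcal E_{\rm NE}(\pi^k)\le\bar\varepsilon+48\gamma\rho_k(M^*)$ for every $k$.

## 7 DISCUSSION AND OPEN PROBLEMS

Under bounded MF-MBED, control pays for the sensitivity of one optimal policy, and games pay for no amplification. The worst case for MFC remains exponential, and Theorem 5.4 shows that it must.

**Weak interaction.** Our lower bounds require $L_T\ge H^{-1/2}$. We make no optimality claim below that range, or for the additive $\beta$ in Theorem 5.3(a).

**Computation.** Like those of HYH and HHK, our guarantees are statistical. We do not know how to maximize the robust value or find a median equilibrium efficiently.

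## A Proofs for Estimation and Eluder Dimension

We use Ville's inequality: a nonnegative supermartingale $(X_k)$ stays below $X_0/\delta$ for all $k$ with probability at least $1-\delta$.

**Proof of Lemma 6.1.** For one trajectory, $\mathbb E^\pi_{M^*}\sqrt{\mathbb P^\pi_M/\mathbb P^\pi_{M^*}}=1-I^\pi(M^*,M)$. Let $R_k(M)=\mathsf L_k(M)/\mathsf L_k(M^*)$.

(i) Both $R_k(M)$ and $\sqrt{R_k(M)}\exp(\sum_{i<k}I^{\pi^i}(M^*,M))$ are nonnegative supermartingales starting at 1. With probability at least $1-2\delta$, both stay below $e^\beta$ for all $k$ and $M$.

The first bound gives $M^*\in\widehat{\mathcal M}^k$. Every $M\in\widehat{\mathcal M}^k$ has $R_k(M)\ge e^{-\beta}$, so the second gives $\sum_{i<k}I^{\pi^i}(M^*,M)\le3\beta/2$.

(ii) Let $Z_k=\sum_M\sqrt{R_k(M)}$, so that $Z_1=|\mathcal M|$ and $Z_k\ge1$. Write $\rho_k=\rho_k(M^*)$. The models with $I^{\pi^k}(M,M^*)\ge\rho_k$ have $q_k$-mass at least $1/4$. Conditionally on the past,
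$$\frac{\mathbb EZ_{k+1}}{Z_k}=\sum_Mq_k(M)\big(1-I^{\pi^k}(M,M^*)\big)^n\le1-\frac{1-e^{-n\rho_k}}4\le e^{-\min\{1,n\rho_k\}/8}.$$
Apply Ville's inequality to $Z_k\exp(\frac18\sum_{i<k}\min\{1,n\rho_i\})$. ∎

**Proof of Lemma 6.2.** Drop the superscript $\pi$. The first claim follows from $\mathrm{TV}\le\sqrt2\,\mathbb H$ and data processing.

Let $p$ and $p'$ be the laws of $\omega=(s_1,a_1,\dots,s_h,a_h)$ under $M$ and $N$. The policy is the same in both models, so $1-A_h=\sum_\omega\sqrt{p(\omega)p'(\omega)}$. Extending $\omega$ by $s_{h+1}$ gives
$$I_h=\sum_\omega\sqrt{p(\omega)p'(\omega)}\;\mathbb H^2\big(P_{M,h}(\cdot|x_h,\mu_{M,h}),P_{N,h}(\cdot|x_h,\mu_{N,h})\big).$$

Let $\Omega=\{p'\ge p/4\}$. On $\Omega$ we have $p\le2\sqrt{pp'}$, so the function $g$ in (4) satisfies $\mathbb E_p[g^2\mathbf 1_\Omega]\le4I_h$. Off $\Omega$ we have $p\le4(\sqrt p-\sqrt{p'})^2$, so $p(\Omega^c)\le8I$.

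Let $f=f_h^{M,N}(\cdot,\mu_{M,h})$. Assumption 2 and the first claim give $f\le g+L_T\sqrt{2I}$. Hence
$$\mathbb E_p[f^2\mathbf 1_\Omega]\le8I_h+4L_T^2I\le8\kappa c_h.$$
Bound the minimum by $f^2/t^2$ on $\Omega$ and by 1 off $\Omega$. ∎

The same proof gives the second claim for $g$, with $\kappa$ replaced by 1.

**Proof of Lemma 6.3.** Consider the levels $t=2^j\varepsilon_0$ with $j\ge0$ and $\alpha t<1$. There are at most $\ell$ of them. Define
$$Y_{k,t}:=\{y:\text{some }(f,z)\in\mathcal G_k\text{ has }f(y)>\alpha t\text{ and }z\le2\alpha t\}.$$
If $f(y)-z>\alpha\varepsilon_0$, then $f(y)\in(\alpha t,2\alpha t]$ for one of these levels, and $z<f(y)$. Thus
$$\max_{\mathcal G_k}(f(y)-z)\le\alpha\varepsilon_0+\sum_t2\alpha t\,\mathbf 1\{y\in Y_{k,t}\}.\tag{5}$$

Fix $t$ and put $B=3\alpha b/t\ge1$. For each $y\in Y_{k,t}$, fix a witness $f_{k,y}$. It satisfies
$$\sum_{i<k}\mathbb E_{p_i}\min\{f_{k,y}^2/t^2,1\}\le b(1+2\alpha/t)\le B.$$

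Draw $y_k\sim p_k$ independently, and independently mark each index with probability $1/(2B)$. Call $k$ *successful* if it is marked, $y_k\in Y_{k,t}$, and
$$\sum_{i<k,\ i\text{ marked}}f_{k,y_k}(y_i)^2\le t^2.$$
If this inequality fails, the corresponding sum of $\min\{f_{k,y_k}^2/t^2,1\}$ is at least 1. Given $y_k$ and the mark of $k$, Markov's inequality bounds the probability of failure by $1/2$.

The successful points form an independent sequence at level $t$, so there are at most $d$ of them. Taking expectations gives $\sum_kp_k(Y_{k,t})\le4Bd$. Substituting in (5) proves the first statement.

For the second, take $K\ge1/u$ copies of $p$, set $b=Ku$, and divide by $K$. ∎

## B Proofs for Mean-Field Control

**Proof of Lemma 6.4.** We apply Lemma 6.3 to the realized sequence of policies and models. Fix $h$. Let $p_i$ be the law of $(x_h,\mu^{\pi^i}_{M^*,h})$ under $\mathbb P^{\pi^i}_{M^*}$, and set
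$$f_k=f_h^{M^*,M^k},\qquad S_{k,h}=\sum_{i<k}c_h^{\pi^i}(M^*,M^k).$$
Lemmas 6.1(i) and 6.2 give $\sum_hS_{k,h}\le4\beta$ and
$$\sum_{i<k}\mathbb E_{p_i}\min\{f_k^2/t^2,1\}\le16\beta+8\kappa S_{k,h}/t^2.$$

Take $b=\kappa\sqrt{K\beta/\mathfrak D}\ge16\beta$ and $\mathcal G_k=\{(f_k,8\kappa S_{k,h}/b)\}$. Sum the conclusion of Lemma 6.3 over $h$ and use $\mathrm{TV}\le\sqrt2D$:
$$\frac1{\sqrt2}\sum_ke^{\pi^k}(M^k,M^*)\le\frac{32\kappa\beta K}b+24\alpha^2\ell Hdb+\alpha HK\varepsilon_0.$$
The right side equals $56\sqrt{\mathfrak DK\beta}+\alpha HK\varepsilon_0$. ∎

**Proof of Theorem 5.1.** Work on the event of Lemma 6.1(i). With the stated $K$ and $\varepsilon_0$, the average in Lemma 6.4 is at most $\eta/2$. So at least half of the rounds have $e^{\pi^k}(M^k,M^*)<\eta$. In each such round,
$$J_{M^*}(\pi^k)\ge J^\eta_{M^k}(\pi^k)\ge\max_\pi J^\eta_{M^*}(\pi).$$
The first inequality holds because $M^*$ is admissible in the minimum. The second holds because $M^*\in\widehat{\mathcal M}^k$.

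Step 3 draws such a round with probability at least $1-\delta$. By Hoeffding's inequality, all its estimates are within $\eta/2$ of the true returns with probability at least $1-\delta$. This proves the first inequality of the theorem. The second follows from Definition 4.2 and $\Lambda(\pi)\ge1$. ∎

## C Proofs for Mean-Field Games

**Proof of Lemma 6.5.** Write $\pi=\pi^k$, $q=q_k$ and $\rho=\rho_k(M^*)$. Since $\mathcal E_{\rm NE}\le1$ and $\mathfrak C\ge H$, we may assume $\gamma\ge H$ and $\gamma\rho\le1$.

Penalties are nonnegative and vanish at $N=M$. By induction, $0\le V_h\le(H-h+1)/H$, so $B^N_h\in[0,1]$. Define the width
$$w_h^M(x):=\max_N\big\{|B^N_h(x)-B^M_h(x)|-\mathrm{pen}_h(M,N)\big\}\in[0,1].$$

*Bounding the width.* Fix $M$. Models with $\gamma I(M,N)>2$ have penalty above 1 and can be dropped from the maximum. Let $f_N=f_h^{M,N}(\cdot,\mu^\pi_{M,h})$. Assumption 2, Lemma 6.2 and the AM–GM inequality give
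$$|B_h^N-B_h^M|\le\sqrt2f_N+(L_T+L_r)\sqrt{2I}\le2f_N+\frac{\gamma I}{2H}+\frac{H(L_T+L_r)^2}\gamma.$$
Since $I/H\le c_h$,
$$w^M_h\le\frac{H(L_T+L_r)^2}\gamma+2\max_{N:\gamma I\le2}\Big(f_N-\frac{\gamma c_h}4\Big).$$
By Lemma 6.2, the pairs $(f_N,\gamma c_h/4)$ satisfy the last hypothesis of Lemma 6.3 with $u=32\kappa/\gamma$. Summing over $h$, and using $H^2(L_T+L_r)^2\le2\mathfrak C$, gives
$$\sum_h\mathbb E^\pi_Mw_h^M(x_h)\le W:=2\alpha H\varepsilon_0+1538\,\mathfrak C/\gamma.\tag{6}$$

*Bounding the Bellman residual.* Let $\mathcal N=\{M:I(M,M^*)\le\rho\}$, so $q(\mathcal N)\ge3/4$. Let $\theta_h=Q_h-B_h^{M^*}$. By (2) and the definition of the width,
$$-\mathrm{pen}_h(M,M^*)\le U_h^M-B_h^{M^*}\le2w_h^M+\mathrm{pen}_h(M,M^*).$$
At each $x$, the sets $\{M:U^M_h\le Q_h\}$ and $\{M:U^M_h\ge Q_h\}$ have mass at least $1/2$. Each therefore meets $\mathcal N$ in mass at least $1/4$. Averaging over these intersections yields
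$$-4\sum_{M\in\mathcal N}q(M)\,\mathrm{pen}_h(M,M^*)\le\theta_h\le4\sum_{M\in\mathcal N}q(M)\big(2w_h^M+\mathrm{pen}_h(M,M^*)\big).\tag{7}$$

*Bounding the exploitability.* Let $\mathbb E_{\tilde\pi}$ refer to an agent playing $\tilde\pi$ against the true flow of $\pi$. Telescoping $V_h(s_h)\ge Q_h(x_h)$ gives
$$J_{M^*}(\tilde\pi;\pi)\le\mathbb EV_1(s_1)-\sum_h\mathbb E_{\tilde\pi}\theta_h(x_h).$$
Equality holds for $\tilde\pi=\pi$, because $\pi$ is a median equilibrium.

For $M\in\mathcal N$ the hinge term of the penalty vanishes, so $\sum_h\mathrm{pen}_h(M,M^*)\le2\gamma\rho$. With (7),
$$\mathcal E_{\rm NE}(\pi)\le16\gamma\rho+8\max_{M\in\mathcal N}\sum_h\mathbb E^\pi_{M^*}w^M_h(x_h).$$
The inequality $p'\le2p+2(\sqrt p-\sqrt{p'})^2$ gives $\mathbb E^\pi_{M^*}w_h^M\le2\mathbb E^\pi_Mw_h^M+4\rho$ for $M\in\mathcal N$. By (6),
$$\mathcal E_{\rm NE}(\pi)\le16\gamma\rho+32H\rho+16W\le48\gamma\rho+\bar\varepsilon.\qquad∎$$

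For Remark 5.5, use $|B^N_h-B^M_h|\le\sqrt2g^{M,N}+L_r\sqrt{2I}$ in the width bound. Then apply Lemma 6.3 to the family (4), with $\kappa$ replaced by 1. Nothing else changes.

**Proof of Theorem 5.3.** By Lemma 6.5 and $\mathcal E_{\rm NE}\le1$,
$$(\mathcal E_{\rm NE}(\pi^k)-\bar\varepsilon)_+\le\max\{1,48\gamma/n\}\min\{1,n\rho_k(M^*)\}.$$
Lemma 6.1(ii) gives (3), and (a) follows by substitution.

For (b), set
$$\gamma=2^{17}\mathfrak C/\varepsilon,\qquad\rho_0=\varepsilon/(96\gamma),\qquad n=\lceil9/\rho_0\rceil,\qquad K=\lceil16\beta\rceil.$$
Then $\bar\varepsilon=\varepsilon/2$, so it suffices to find a round with $\rho_k(M^*)\le\rho_0$. On the event of Lemma 6.1(ii), at least half of the $K$ rounds have $\rho_k(M^*)\le\rho_0/9$. Draw $m_0$ independent uniform indices. One of them is such a round with probability at least $1-\delta$.

For each drawn $k$, collect $n'=\lceil9\rho_0^{-1}\log(m_0|\mathcal M|/\delta)\rceil$ fresh on-policy trajectories of $\pi^k$. Let $\hat M_k$ maximize their likelihood. Return the $\pi^k$ with the smallest $\rho_k(\hat M_k)$.

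By Markov's inequality, a model $M$ attains at least the likelihood of $M^*$ with probability at most $(1-I^{\pi^k}(M,M^*))^{n'}$. So with probability at least $1-\delta$, every drawn $k$ has $I^{\pi^k}(\hat M_k,M^*)\le\rho_0/9$. The triangle inequality for $\mathbb H$ then gives
$$\big|\sqrt{\rho_k(\hat M_k)}-\sqrt{\rho_k(M^*)}\big|\le\sqrt{\rho_0}/3.$$
Applying this to the good round and to the returned round shows that the latter has $\rho_k(M^*)\le\rho_0$.

The number of trajectories is $nK+m_0n'=O(\mathfrak C\beta\log(1/\delta)/\varepsilon^2)$. ∎

## D Proof of the Lower Bounds

We use the standard noisy-parity distributions. Let $\mathcal V=\{0,1\}^m\setminus\{0\}$. For a bias $\zeta\in(0,1)$ and $v\in\mathcal V$, put
$$\nu_v(z)=2^{-m}\big(1+\zeta(-1)^{\langle v,z\rangle}\big),\qquad z\in\{0,1\}^m.$$
Then $\mathrm{TV}(\nu_v,\nu_{v'})=\zeta/2$ for $v\ne v'$.

Models and actions are indexed by $\mathcal V$. A state is a tuple $(u,z,b,y)$ with $u\in\mathcal V$, $z\in\{0,1\}^m$, $b\in\{0,1\}$ and $y\in\mathcal V\cup\{0\}$. Write $\mu^z$ for the $z$-marginal of $\mu$.

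The initial state is fixed, and $\pi_1(u)$ denotes the probability of first action $u$. In model $v$, action $u$ at step 1 leads from any state to $(u,z,0,0)$ with $z\sim\nu_v$. Afterwards $u$ and $z$ never change, and actions have no effect.

### D.1 First Instance

This instance is used for MFC. With $\Lambda=1$, it is also used for MFG when $\alpha^2L_T^2d\ge L_r^2$. Set
$$H_0=\Big\lfloor\frac{H-1}3\Big\rfloor\ge\frac H6,\qquad \xi=\frac{32\varepsilon}{\Lambda H_0},\qquad\sigma=\frac{2\xi}{\alpha\sqrt d},\qquad\zeta=\frac{4\sigma}{L_T}.$$
Since $HL_T\sqrt d\ge4$, we have $\zeta\le384\varepsilon<1$. Define $\lambda\in[0,L_T]$ by $(1+\lambda)^{H_0}=\Lambda$. After step 1, model $v$ has three phases.

- **Seeding ($H_0$ steps).** If $u=v$ and $b=0$, then $b$ becomes 1 with probability $\xi$. Otherwise $b$ is unchanged. Independently, $y$ is set to $v$ with probability $\min\{\sigma,L_T\mathrm{TV}(\mu^z,\nu_v)\}$, and to 0 otherwise.
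- **Spreading ($H_0$ steps).** If $b=0$, it becomes 1 with probability $\min\{1,\lambda\mu(b=1)\}$. Nothing else changes.
- **Payment (the remaining steps, at least $H/4$).** The state is frozen and the reward is $b/H$.

All other rewards are zero. Assumption 2 holds. Along its own flow, model $v$ has $\mu^z=\nu_v$, so $y$ is always 0. The coordinate $y$ thus separates the models at any shared density but never shows up in the data.

*Dimension.* At step 1, all distinct models are at the same constant distance, so the dimension is at most 1. After seeding, all models agree.

Consider a seeding step and $v\ne v'$. Every $\mu^z$ is at distance at least $\zeta/4$ from $\nu_v$ or from $\nu_{v'}$. So the two laws of the next $y$ are at distance exactly $\sigma$. The distance between the two kernels therefore lies in $[\sigma,\sigma+\xi]$ at every $(x,\mu)$.

The last element of an independent sequence of length $k$ at level $t$ forces $(k-1)\sigma^2\le t^2<(\sigma+\xi)^2/\alpha^2$. Hence $k-1<(1/\alpha+\sqrt d/2)^2\le d$, and $k\le d$.

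*Values.* After seeding, the mass of $\{b=1\}$ is
$$p=\pi_1(v)\big(1-(1-\xi)^{H_0}\big)\in\big[\tfrac12\xi H_0\pi_1(v),\ \xi H_0\pi_1(v)\big].$$
Each spreading step multiplies this mass by at most $1+\lambda$. It multiplies the odds by at least $1+\lambda$, because $\min\{1,s\}\ge s/(1+s)$. So the final mass $p'$ lies between $\Lambda p/(1+\Lambda p)$ and $\Lambda p$. Since $\Lambda p\le1$,
$$8\varepsilon\,\pi_1(v)\le p'\le32\varepsilon\,\pi_1(v).$$
The return lies in $[p'/4,p']$, so the optimal return is at least $2\varepsilon$. Every $\varepsilon$-optimal policy therefore has $\pi_1(v)\ge1/32$. When $\Lambda=1$, an agent's return does not depend on the population, so $\mathcal E_{\rm NE}=\mathcal E_{\rm Opt}$.

*Sensitivity.* Let $M^*$ be model $v$ and let $N$ be another model. Under $N$, agents with $u=v$ keep $b=0$ throughout seeding. At their states the two kernels differ by at least $\xi$. So $e^\pi(M^*,N)\ge\xi H_0\pi_1(v)$, while $J_{M^*}(\pi)\le\Lambda\xi H_0\pi_1(v)$. Hence $\Lambda(\pi)\le\Lambda$.

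*P-MBED.* At step 2, on the state $(u,z,0,0)$, the function (4) for distinct models $v,v'$ equals $\xi\mathbf 1\{u\in\{v,v'\}\}$. Fix $v'$ and $z$. The states with $u\ne v'$ form an independent sequence at every level below $\xi/\alpha$, with witnesses $(u,v')$. So $d_{\rm P}\ge|\mathcal M|-1$ at these scales, even when $d=4$.

### D.2 Second Instance

This instance is used for MFG when $L_r^2>\alpha^2L_T^2d$. Put $\zeta=8\varepsilon/(HL_r)\le2\varepsilon$ and freeze the state after step 1. Set $r_1=0$, and for $h\ge2$ let
$$r_h=L_r\big(\zeta/2-\mathrm{TV}(\mu^z,\nu_u)\big)_+\le4\varepsilon/H.$$
Assumption 2 holds and MF-MBED is at most 1. In model $v$, first action $v$ earns at least $3\varepsilon$ and every other first action earns 0. So an $\varepsilon$-NE again has $\pi_1(v)\ge1/32$.

### D.3 Proof of Theorem 5.4

Consider an algorithm making $T\le cRm/\varepsilon^2$ queries. Simulate it on independent samples $z_1,\dots,z_T\sim\nu_v$ as follows. Answer the $i$-th query $(\tilde\pi,\pi)$ with a first action $u_i\sim\tilde\pi_1$, the constant state $(u_i,z_i,0,0)$, later actions drawn from $\tilde\pi$, and zero rewards. On histories that no model can produce, define the algorithm arbitrarily. Also draw an independent $u_i'\sim\pi_1$, which the algorithm does not see.

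Let $\mathcal L$ consist of all $u_i$, all $u_i'$, and all actions to which the output gives first-step probability at least $1/32$. Then $|\mathcal L|\le2T+32$, and $\mathcal L$ depends on $v$ only through the samples $z_i$.

If $u_i\ne v$, the real answer can differ from the simulated one only when the agent's $b$ flips during spreading. This event is independent of $(u_i,z_i)$ and has probability
$$\frac{p'-p}{1-p}\le p'\le\pi_1(v).$$
We may therefore couple it to occur only when $u_i'=v$. Under this coupling, if $v\notin\mathcal L$, the real and simulated runs coincide and the algorithm fails.

Let $\mathbb E_0$ refer to uniform samples $z_i$. The likelihood ratio $W_v$ of the samples under $\nu_v$ satisfies $\mathbb E_0W_v^2=(1+\zeta^2)^T$. By Cauchy–Schwarz, the success probability averaged over $v$ is at most
$$\frac1{|\mathcal V|}\sum_v\mathbb E_0\big[W_v\mathbf 1\{v\in\mathcal L\}\big]\le\sqrt{\frac{e^{\zeta^2T}(2T+32)}{2^m-1}}.$$

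In every case $\zeta^2=O(\varepsilon^2/R)$, so $\zeta^2T\le m/4$ for a small universal $c$. Since $R\ge16$, we have $m\ge100$, and hence $m\le e^{m/8}$. For small $c$ this gives $2T+32\le Rm/\varepsilon^2\le e^{m/4}$. The average success probability is then at most $\sqrt{e^{m/2}/(2^m-1)}<1/2$. ∎
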